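# On second-order asymptotics and bandwidth choice for semiparametric $M$-estimation in single-index regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-index $M$-estimators that maximize a leave-one-out kernel criterion jointly in the index and the bandwidth. We assume five derivatives, conditional moments of all orders, and boundedness of all covariates but one. The bandwidth may be searched between $n^{-1+\alpha}$ and $n^{-\alpha}$, for arbitrarily small $\alpha>0$. If the pilot estimator used for trimming has error $o_P(n^{-1/10})$, the index estimator and the selected bandwidth are jointly asymptotically normal. This pilot rate cannot be weakened in general, which corrects a theorem of Delecroix, Hristache and Patilea. A second run of the procedure provides it from any consistent pilot.

We then answer their question of whether the selected bandwidth is optimal for the index: in general it is not. After the second run, the estimator lies at a distance of exact order $n^{-7/10}$ from its oracle version, while the same bandwidth multiplied by $n^{1/55}$ gives $n^{-8/11}$. With ideal trimming and a nonzero bias constant, the deterministic bandwidth in $[n^{-2/5+\alpha},n^{-\alpha}]$ that minimizes the mean squared error has order $n^{-1/5}$, $n^{-2/11}$ or $n^{-1/6}$. All three cases occur.

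**Key words:** single-index model, $M$-estimator, bandwidth selection, higher-order expansion, trimming, degenerate $U$-statistics.

**MSC:** 62G08, 62G20.

## 1 Introduction

Let $O_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $O=(X,Y)$, where $X=(X^{(1)},Z^T)^T\in\mathbb R^d$. For $\theta\in\Theta\subset\mathbb R^{d-1}$, write $X\theta=X^{(1)}+Z^T\theta$. Let $f_\theta$ be the density of $X\theta$ and $r_\theta(t)=E(Y\mid X\theta=t)$. The single-index model states that $E(Y\mid X)=r_{\theta_0}(X\theta_0)$. Following Ichimura (1993) and Klein and Spady (1993), one estimates $\theta_0$ by maximizing

$$\widehat S(\theta,h)=\frac1n\sum_{i=1}^n\psi\big(Y_i,\widehat r^{\,i}_{\theta,h}(X_i\theta)\big)\,\tau_{n,i}.\tag{1.1}$$

Here $\widehat r^{\,i}_{\theta,h}$ is the leave-one-out Nadaraya–Watson estimator with kernel $K_h=K(\cdot/h)/h$, and $\tau_{n,i}$ is a trimming indicator.

For least squares, Härdle, Hall and Ichimura (1993) proposed maximizing (1.1) in $\theta$ and $h$ together. Delecroix, Hristache and Patilea (2004), hereafter DHP, treated a general $\psi$, with

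$$\tau_{n,i}=I\{\widehat f^{\,i}_{\theta_n,h_n}(X_i\theta_n)\ge c\},\tag{1.2}$$

where $\widehat f^{\,i}$ is the leave-one-out density estimator and $\theta_n$ is a pilot estimator. Their main theorem, Theorem 4.1, concerns bandwidths between $n^{-1/4}$ and $n^{-1/8}$. It states that $\widehat\theta$ is root-$n$ asymptotically normal and that $\widehat h$ is equivalent to the bandwidth $h_n^{opt}\asymp n^{-1/5}$ that is best for the regression function. They leave open whether $\widehat h$ is optimal for $\theta$. They also suggest that their bandwidth range cannot be enlarged in their framework.

We carry their theorem to second order, for the same estimator. Under the assumptions of Appendix A we obtain four results.

1. The search range can be $[n^{-1+\alpha},n^{-\alpha}]$. If $\theta_n-\theta_0=o_P(n^{-1/10})$, the pair $(\widehat\theta,\widehat h)$ has an explicit joint normal limit.
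2. This pilot rate is necessary for the usual linear representation of $\widehat\theta$ whenever an explicit matrix is nonsingular. DHP require at most a logarithmic rate, and Section 5 gives a counterexample to their statement. Running the procedure twice repairs it.
3. Take a pilot with error $O_P(n^{-2/5})$ and suppose that a bias constant is nonzero. For deterministic $h\in[n^{-2/5+\alpha},n^{-\alpha}]$, the usual normal limit holds if and only if $nh^3\to\infty$ and $nh^8\to0$.
4. With such a pilot, $\widehat h$ does not minimize the order of the distance to the oracle estimator. With ideal trimming and a nonzero bias constant, we also find the bandwidth in this last range that minimizes the mean squared error, and the exact condition for $\widehat h$ to match it.

We keep the general $\psi$, the data-driven trimming and the discrete covariates of DHP. We need more smoothness and more moments than they do, a bounded $Z$, and a density that crosses the level $c$ with nonzero slope.

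Section 2 discusses earlier work and Section 3 describes the method. The theorems are in Section 4 and the examples in Section 5. The appendices contain the assumptions and the technical proofs.

## 2 Motivations

### 2.1 Conditions on $\psi$

Write $V=X\theta_0$, $r=r_{\theta_0}$, $f=f_{\theta_0}$ and $\mu(v)=E(Z\mid V=v)$. For a point $x$, let $v=x\theta_0$. Let $\psi_k$ be the $k$th derivative of $\psi$ in its second argument, and let $\nabla$ be the gradient with respect to every occurrence of $\theta$. Put

$$\varepsilon=Y-r(V),\qquad \eta=\psi_1(Y,r(V)),\qquad w(X)=-E[\psi_2(Y,r(V))\mid X],$$

$$\bar w(V)=E[w(X)\mid V],\qquad g(x)=\nabla r_\theta(x\theta)\big|_{\theta_0}=r'(v)\{z-\mu(v)\}.$$

We use the two orthogonality conditions of DHP:

$$E[\eta\mid X]=0,\qquad E[w(X)g(X)\mid V]=0.\tag{2.1}$$

They cover quasi-likelihoods, correctly specified likelihoods, and symmetric robust losses with symmetric errors independent of $X$. For a quasi-likelihood, $\eta=\bar w(V)\varepsilon$.

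### 2.2 Bandwidth range and pilot estimation

**Table 1.** Exponents $a$ allowed for $h=n^{-a}$.

| Source | Choice of $h$ | Exponents |
|---|---|---|
| Härdle, Hall and Ichimura (1993) | joint | $1/5$ |
| DHP; Hristache, Li and Patilea (2016) | joint | $(1/8,1/4)$ |
| Theorem 4.1 below | joint | $(0,1)$ |
| Theorem 4.2 below | deterministic | $(1/8,1/3)$ |

The closest higher-order study is that of Xia, Härdle and Linton (2009). They expand a different estimator, of local linear minimum average variance type, and use the expansion to define a bandwidth for the index. Goh (2009) selects the bandwidth in criteria like (1.1) by resampling. Xu, Jia, Chen and Chen (2026) study a residual-likelihood estimator under Gaussian design. As we do, they expand around the smoothed population regression.

Several ideas used below come from other problems.

- Balancing a squared bias against the variance of a degenerate $U$-statistic is the approach of Härdle and Tsybakov (1993) and Powell and Stoker (1996) for average derivatives. Linton (1995) gives a second-order analysis of partially linear models.
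- Keeping that $U$-statistic in the limit law is the small-bandwidth theory of Cattaneo, Crump and Jansson (2014) and Cattaneo and Jansson (2018).
- The relative rate $n^{-1/10}$ of cross-validation in ordinary regression is due to Härdle, Hall and Marron (1988).

To our knowledge, the corresponding results for (1.1), and the effect of the pilot in (1.2), have not been obtained before.

## 3 Methodology

Fix $0<\alpha\le1/50$ and let

$$\mathcal H_n=[n^{-1+\alpha},n^{-\alpha}],\qquad \mathcal J_n=[n^{-2/5+\alpha},n^{-\alpha}].$$

The bandwidth $h_n\in[n^{-1/4},n^{-1/8}]$ in (1.2) is deterministic. The pilot may depend on the sample in any way, and we write $\delta_n=|\theta_n-\theta_0|$. Let

$$T=\{v:f(v)\ge c\}=\bigcup_j[t_{2j-1},t_{2j}],\qquad A=\{x:v\in T\},\qquad [F]_{\partial T}=\sum_j(-1)^jF(t_j).$$

We also allow the *ideal trimming* $\tau_{n,i}=I_A(X_i)$, for which we set $\theta_n=\theta_0$.

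Let $(\widehat\theta,\widehat h)$ maximize $\widehat S$ over $\Theta\times\mathcal H_n$, and let $\widehat\theta_h$ maximize $\widehat S(\cdot,h)$. The *oracle* $\widetilde\theta$ maximizes (1.1) with $r_\theta$ in place of $\widehat r^{\,i}_{\theta,h}$ and with the same trimming. An undefined criterion is set to $-\infty$. If no maximizer exists, an arbitrary admissible point is used.

For a function $H$ of $k$ observations, $UH$ denotes its average over all $k$-tuples of distinct sample points. In particular, $U\xi$ is a sample mean when $k=1$.

The method is to expand $\widehat r^{\,i}_{\theta,h}$ around its smoothed population version. The criterion then splits into a smooth parametric criterion in $(\theta,h)$, a deterministic term of order $1/(nh)$, and centered $U$-statistics. We differentiate each part in $\theta$ and in $h$.

### 3.1 The terms governing $\widehat\theta$

The first-order quantities are

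$$\xi=I_A\eta g,\qquad M_0=E\xi\xi^T,\qquad W_0=E[I_Awgg^T].$$

Let $K_1=\int t^2K$, $K_2=\int K^2$ and $L=K*K$. Define

$$\beta_\theta=\tfrac12K_1\big(r_\theta''+2r_\theta'f_\theta'/f_\theta\big),\qquad \beta=\beta_{\theta_0},\qquad \dot\beta(x)=\nabla\beta_\theta(x\theta)\big|_{\theta_0}.$$

Three further terms appear in the score.

The first is a bias $h^4b$. With $w_3(X)=E[\psi_3(Y,r(V))\mid X]$,

$$b=E\big[I_A\big(\tfrac12w_3\beta^2g-w\beta\dot\beta\big)\big].$$

The second comes from the pilot. The trimming (1.2) is a function of $X\theta_n$ rather than of $V$, so the second condition in (2.1) fails to remove the smoothing bias near $\partial T$. This leaves $h^2\Gamma(\theta_n-\theta_0)$, where

$$\Gamma=[\beta\Sigma]_{\partial T},\qquad \Sigma(v)=r'(v)f(v)\,E\big[w\,(Z-\mu)(Z-\mu)^T\mid V=v\big].$$

The third is the degenerate $U$-statistic $Q_n(h)=\nabla UG_0|_{\theta_0}$, where

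$$G_0(O_1,O_2)=\frac{I_A(X_1)}{f(V_1)}\,\varepsilon_2\,\big\{\eta_1K_h-\tfrac12\bar w(V_1)\varepsilon_1L_h\big\}(X_1\theta-X_2\theta).$$

It has order $n^{-1}h^{-3/2}$. We write

$$\omega=\omega_n(h)=h^4+n^{-1}h^{-3/2}.$$

### 3.2 The terms governing $\widehat h$

The constants given by Lemma C.1 of DHP are

$$C_1=\tfrac12E[I_Aw\beta^2],\qquad C_2=\tfrac12K_2\,E\big[I_Aw\operatorname{Var}(Y\mid V)/f(V)\big].$$

They define $h_n^{opt}=c_0n^{-1/5}$, with $c_0=(C_2/4C_1)^{1/5}$. The fluctuations of $\widehat h$ come from

$$Q_n^*(h)=h\partial_hUG_0\big|_{\theta_0}\qquad\text{and}\qquad \zeta=I_A\,\beta(V)\{\eta-\bar w(V)\varepsilon\}.$$

Let $E_v$ denote expectation over two independent observations, each conditioned on having index $v$. Put

$$\Lambda(t)=(\eta_1\varepsilon_2+\eta_2\varepsilon_1)K(t)-\bar w(v)\varepsilon_1\varepsilon_2L(t),$$

$$\Omega=\frac12\int_T\!\int E_v\big[(Z_1-Z_2)(Z_1-Z_2)^T\Lambda'(t)^2\big]\,dt\,dv,\qquad \Omega^*=\frac12\int_T\!\int E_v\big[\{\Lambda(t)+t\Lambda'(t)\}^2\big]\,dt\,dv.$$

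Let $(N_\xi,N_\zeta)$, $N$ and $N^*$ be independent centered Gaussian variables. Their covariance matrices are that of $(\xi,\zeta)$, $\Omega$ and $\Omega^*$, respectively. Lemma B.3 shows that $\Omega$ and $\Omega^*$ are positive definite.

## 4 The main results

**Theorem 4.1** *Suppose that the assumptions of Appendix A hold and $\delta_n=o_P(1)$.*

*a) We have $\widehat h/h_n^{opt}\to1$ in probability, and*

$$\widehat\theta-\theta_0=W_0^{-1}\big\{U\xi+(h_n^{opt})^2\,\Gamma(\theta_n-\theta_0)\big\}+o_P\big(n^{-1/2}+n^{-2/5}\delta_n\big).\tag{4.1}$$

*If $\Gamma$ is nonsingular, then $\widehat\theta-\theta_0=W_0^{-1}U\xi+o_P(n^{-1/2})$ if and only if $\delta_n=o_P(n^{-1/10})$.*

*b) If $\delta_n=o_P(n^{-1/10})$, then*

$$\left(\sqrt n(\widehat\theta-\theta_0),\ n^{1/10}\Big(\frac{\widehat h}{h_n^{opt}}-1\Big)\right)\xrightarrow{\mathcal D}\left(W_0^{-1}N_\xi,\ \frac{2c_0^2N_\zeta+c_0^{-1/2}N^*}{20\,C_1c_0^4}\right).$$

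*c) If $\delta_n=O_P(n^{-2/5})$, then, jointly with b),*

$$n^{7/10}(\widehat\theta-\widetilde\theta)\xrightarrow{\mathcal D}c_0^{-3/2}\,W_0^{-1}N.$$

By (4.1), $\widehat\theta-\theta_0=o_P(n^{-2/5})$ for every consistent pilot. Parts b) and c) therefore apply to a second run that uses $\widehat\theta$ as its pilot. For quasi-likelihoods $\zeta=0$, and the three limits are independent.

**Proof.** We use the notation $\prec$ and $\rho$ of Appendix B. By Lemma B.2, with probability tending to one, the uniform bounds of Appendix C apply to the trimming (1.2) with $\delta=\delta_n$ and $\rho\le C(\delta_n+n^{-1/4})$.

a) Lemma C.2 gives $\widehat\theta\to\theta_0$ in probability. Comparing (C.5) at $(\widehat\theta,\widehat h)$ and at $(\theta_0,h_n^{opt})$ yields

$$C_1\widehat h^4+\frac{C_2}{n\widehat h}\le\{1+o_P(1)\}\min_h\Big(C_1h^4+\frac{C_2}{nh}\Big).$$

Hence $\widehat h/h_n^{opt}\to1$.

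Now apply Proposition C.4 at $h=\widehat h$, where $Q_n\prec\omega\asymp n^{-7/10}$. The $\prec$-remainders are at most of order $n^{-5/8}+\sqrt{\delta_n/n}$, and

$$\sqrt{\delta_n/n}\le n^{-1/20}\big(n^{-1/2}+n^{-2/5}\delta_n\big).$$

This proves (4.1). If $\Gamma$ is nonsingular, the pilot term in (4.1) has exact order $n^{-2/5}\delta_n$, which gives the equivalence.

b) Here $\widehat\theta-\theta_0=O_P(n^{-1/2})$ and $\rho=o_P(n^{-1/10})$. The bandwidth $\widehat h$ is interior, so $\partial_h\widehat S(\widehat\theta,\widehat h)=0$. Put $y=\widehat h/h_n^{opt}$. Lemma C.5 gives

$$4C_1(h_n^{opt})^4(y^4-y^{-1})=2\widehat h^2U\zeta+Q_n^*(\widehat h)+o_P(n^{-9/10}).$$

By (B.2), the right side is $O_P(n^{-9/10+\epsilon})$ for every $\epsilon>0$. Thus $y-1=O_P(n^{-1/10+\epsilon})$. The derivative bound in (B.2) then allows us to replace $\widehat h$ by $h_n^{opt}$ on the right. Since $y^4-y^{-1}\sim5(y-1)$, Lemma B.3 and (4.1) give the claim.

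c) Use (C.10) at $h=\widehat h$. The bias is $O_P(n^{-4/5})$. By b) and (B.2), $Q_n(\widehat h)-Q_n(h_n^{opt})=o_P(n^{-7/10})$. Lemma B.3 concludes the proof. ■

**Theorem 4.2** *Suppose that the assumptions of Appendix A hold and $\delta_n=O_P(n^{-2/5})$. Then, uniformly in $h\in\mathcal J_n$,*

$$\widehat\theta_h-\widetilde\theta=W_0^{-1}\{h^4b+Q_n(h)\}+o_P(\omega_n(h)).\tag{4.2}$$

*In a) and b), $h\in\mathcal J_n$ is a deterministic sequence.*

*a) If $nh^3\to l\in(0,\infty]$ and $\sqrt n\,h^4\to l'<\infty$, then*

$$\sqrt n(\widehat\theta_h-\theta_0)\xrightarrow{\mathcal D}\mathcal N\big(l'W_0^{-1}b,\ W_0^{-1}(M_0+\Omega/l)W_0^{-1}\big).$$

*If $b\ne0$, convergence to $\mathcal N(0,W_0^{-1}M_0W_0^{-1})$ holds if and only if $nh^3\to\infty$ and $nh^8\to0$.*

*b) If $b\neq0$, then $|\widehat\theta_h-\widetilde\theta|$ has exact order $\omega_n(h)$ in probability. The smallest possible order is $n^{-8/11}$, reached if and only if $h\asymp n^{-2/11}$.*

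*c) For any value of $b$, the data-driven bandwidth $\check h=n^{1/55}\,\widehat h$ satisfies*

$$n^{8/11}(\widehat\theta_{\check h}-\widetilde\theta)\xrightarrow{\mathcal D}W_0^{-1}\big(c_0^4\,b+c_0^{-3/2}N\big).$$

**Proof.** Equation (4.2) is (C.10). Together with (C.8) and Lemma B.3, it gives the limit in a).

For necessity, pass to a subsequence on which $l$ and $l'$ exist in $[0,\infty]$. If $l=0$, then $nh^{3/2}(\widehat\theta_h-\theta_0)$ converges in law to $W_0^{-1}N$. If $l'=\infty$, then $h^{-4}(\widehat\theta_h-\theta_0)\to W_0^{-1}b\ne0$ in probability. In both cases $\sqrt n(\widehat\theta_h-\theta_0)$ is not tight. Otherwise the displayed limit holds, and it is the usual one only for $l=\infty$ and $l'=0$.

For b), every subsequential limit of $(\widehat\theta_h-\widetilde\theta)/\omega$ has the form $W_0^{-1}\{sb+(1-s)N\}$ with $0\le s\le1$. Such a vector is almost surely nonzero. It remains to minimize $\omega_n(h)$.

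For c), Theorem 4.1 gives $\check h=c_0n^{-2/11}\{1+O_P(n^{-1/10})\}$. Apply (4.2), (B.2) and Lemma B.3. ■

Since $8/11>7/10$, the bandwidth $\widehat h$ is not rate optimal for approaching the oracle. We turn to the mean squared error itself. Define the excess risk of a deterministic bandwidth by

$$\mathcal R_n(h)=nE|\widehat\theta_h-\theta_0|^2-nE|\widetilde\theta-\theta_0|^2.$$

Let $A_2=\operatorname{tr}(W_0^{-2}\Omega)>0$ and $A_3=|W_0^{-1}b|^2$. Let $A_1$ be the constant given in (D.2).

**Theorem 4.3** *Suppose that the assumptions of Appendix A hold, that the trimming is ideal, and that $b\ne0$. Then, uniformly in $h\in\mathcal J_n$,*

$$\mathcal R_n(h)=A_1h^2+\{1+o(1)\}\Big(\frac{A_2}{nh^3}+A_3nh^8\Big).\tag{4.3}$$

*Any $h_n^*\in\mathcal J_n$ with $\mathcal R_n(h_n^*)\le\inf_{\mathcal J_n}\mathcal R_n+1/n$ behaves as follows.*

| Case | $h_n^*$ is equivalent to | Order of $\inf_{\mathcal J_n}\mathcal R_n$ |
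|---|---|---|
| $A_1>0$ | $(3A_2/2A_1)^{1/5}\,n^{-1/5}$ | $n^{-2/5}$ |
| $A_1=0$ | $(3A_2/8A_3)^{1/11}\,n^{-2/11}$ | $n^{-5/11}$ |
| $A_1<0$ | $(-A_1/4A_3)^{1/6}\,n^{-1/6}$ | $-n^{-1/3}$ |

*Moreover, $\mathcal R_n(\widehat h)/\inf_{\mathcal J_n}\mathcal R_n\to1$ in probability if and only if $A_1C_2=6A_2C_1$.*

**Proof.** Expansion (4.3) is proved in Appendix D. Minimizing it gives the table. The term $A_3nh^8$ is negligible at the minimum in the first case, and $A_2/(nh^3)$ is negligible in the third.

By Theorem 4.1, $n^{2/5}\mathcal R_n(\widehat h)\to A_1c_0^2+A_2c_0^{-3}$ in probability. The ratio therefore tends to infinity if $A_1=0$ and to zero if $A_1<0$. If $A_1>0$, it tends to one exactly when $c_0^5=3A_2/2A_1$. This is the stated identity, which itself forces $A_1>0$. ■

## 5 Examples

Take $\psi(y,r)=-(y-r)^2/2$ and $\operatorname{Var}(Y\mid X)=1$. Appendix D shows that in this case

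$$A_1=-3\operatorname{tr}(W_0^{-2}\Gamma).\tag{5.1}$$

It also shows that $b=4\mu'C_1$ if $\mu$ has constant derivative $\mu'$ on a neighborhood of $T$.

Let $d=2$ and $\theta_0=0$, and let $\Theta$ be a short interval around zero. Let $V\sim\mathcal N(0,1)$ and $Z\in\{0,1\}$, with $P(Z=1\mid V=v)=\mu(v)$. Choose $\mu$ smooth, with values in $[1/5,4/5]$, equal to $1/2+v/10$ on $[-2,2]$, and locally constant outside $[-3,3]$. Finally, let

$$Y=V^k+\varepsilon,\qquad k\in\{1,3,5\},$$

with independent standard normal noise. Take $c=f(1)$, so that $T=[-1,1]$, and use the triweight kernel.

For $\theta\ne0$, $r_\theta(v)$ is a strict convex combination of $v^k$ and $(v-\theta)^k$. This identifies $\theta_0$, and the other assumptions of Appendix A are immediate. The assumptions of DHP hold as well: all functions involved are smooth, and each $f_\theta$ is strictly unimodal when $\Theta$ is short. Since $\beta=K_1(r''-2vr')/2$,

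$$b=\tfrac25C_1>0,\qquad \Gamma=\tfrac6{25}K_1f(1)\,k^2(k-3).$$

**Example 1 (the three optimal rates).** By (5.1), $A_1$ is positive for $k=1$, zero for $k=3$ and negative for $k=5$. The bandwidths minimizing the mean squared error have orders $n^{-1/5}$, $n^{-2/11}$ and $n^{-1/6}$, respectively. In all three models $\widehat h$ has order $n^{-1/5}$.

**Example 2 (a pilot that is too slow).** Let $k=1$. Use the pilot (E.1) of DHP, with fixed trimming set $\{|x^{(1)}|\le1,\ z\in\{0,1\}\}$ and bandwidth $n^{-1/50}$. By (4.2) and (C.8),

$$\theta_n-\theta_0=n^{-2/25}\{W_0^{-1}b+o_P(1)\}.$$

This meets their requirement $\delta_n=o_P(1/\ln n)$. However, (4.1) gives

$$n^{12/25}(\widehat\theta-\theta_0)\to c_0^2\,W_0^{-2}\,\Gamma b\ne0$$

in probability, so $\widehat\theta$ is not root-$n$ consistent.

The same holds if one maximizes over their smaller region, with $|\theta-\theta_0|\le(\ln n)^{-2}$ and, say, $n^{-2/9}\le h\le n^{-1/6}$. Indeed, that region contains $(\widehat\theta,\widehat h)$ with probability tending to one. Their argument for replacing (1.2) by $I_A$ bounds the change in the criterion, but it does not control the change in the score at scale $n^{-1/2}$.

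## 6 Conclusions

Under our assumptions, joint maximization needs almost no prior restriction on the bandwidth. It does need a pilot with error $o_P(n^{-1/10})$ in general, and one extra run supplies it. The selected bandwidth is not in general optimal for the index. The gap opens slowly: the factor $n^{1/55}$ is about $1.13$ for $n=1000$.

Three limits of the results should be kept in mind. We do not treat the twice differentiable, finite-moment setting of DHP. We make no claim about the law of $\widehat\theta_h$ for $h<n^{-2/5+\alpha}$. Finally, Theorem 4.3 concerns the ideal trimming, and $\mathcal R_n(\widehat h)$ is the deterministic risk function evaluated at $\widehat h$. Theorems 4.1 and 4.2 cover the fully data-driven estimators.

## A Appendix: assumptions

**Assumption A.1** The set $\Theta$ is compact, with $\theta_0$ in its interior. We have $E(Y\mid X)=r(V)$ with $r\in C^5$, and $E|V|<\infty$. The pair $(V,Z)$ has a density $p(v,z)$ with respect to $dv\,\nu(dz)$, where $\nu$ is a finite measure on a compact set $\mathcal Z$. The derivatives $\partial_v^kp$, $0\le k\le5$, are bounded and continuous in $v$.

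**Assumption A.2** We have $c>0$ and $T\ne\emptyset$, and $f'\ne0$ wherever $f=c$. There is a compact neighborhood $T^+$ of $T$ such that $f_\theta(x\theta)$ is bounded away from zero for $\theta\in\Theta$ and $x\in A^+=\{v\in T^+,\ z\in\mathcal Z\}$.

Since $f$ vanishes at infinity, $T$ is then a finite union of compact intervals.

**Assumption A.3** The function $\psi(y,\cdot)$ is $C^5$ on an open interval containing $\{r_\theta(x\theta):\theta\in\Theta,\ x\in A^+\}$. On that interval,

$$1+|y|+\sum_{k=0}^5|\psi_k(y,\cdot)|\le\Psi(y),$$

where $E[\Psi(Y)^q\mid X=x]$ is bounded on bounded sets for every $q$. On $A^+$, the function $w$ and the conditional means of $\varepsilon^2$, $\varepsilon\eta$ and $\eta^2$ given $X=x$ have two bounded derivatives in $v$.

**Assumption A.4** On $A^+$, conditions (2.1) hold, $w>0$ and $\operatorname{Var}(Y\mid X)>0$. The point $\theta_0$ is the unique maximizer of $E[I_A\psi(Y,r_\theta(X\theta))]$. The matrix $W_0$ is positive definite and $C_1>0$.

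**Assumption A.5** The kernel $K$ is a symmetric probability density with support $[-1,1]$, and $K''$ exists and is Lipschitz on $\mathbb R$.

## B Appendix: technical lemmas

Write $u=\theta-\theta_0$ and $\kappa=(nh)^{-1/2}$. The constant $C$ may change from line to line.

Let $\mathcal T$ be the class of functions

$$\tau(x)=I\{x\vartheta\in T'\},\qquad T'=\bigcup_j[t'_{2j-1},t'_{2j}],$$

such that $\rho:=\delta+\max_j|t_j'-t_j|\le\rho_0$, where $\delta=|\vartheta-\theta_0|$ and $\rho_0$ is a small constant. We have $\tau=I_A$ unless $v$ is within $C\rho$ of $\partial T$. In Appendices B and C the trimming is $\tau(X_i)$, and the parameter is

$$\lambda=(\theta,h,\tau)\in\Theta\times\mathcal H_n\times\mathcal T.$$

An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays faster than every power of $n$. Borrowing the notation of Erdős, Knowles and Yau (2013), we write $F\prec B$, or $F=O_\prec(B)$, if for each $\epsilon>0$, w.o.p., $|F|\le n^\epsilon B$ simultaneously for all $\lambda$ under consideration. Random values of $\lambda$ can thus be substituted.

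A kernel $H(o_1,\dots,o_k)$ has *size* $M$ if

$$|H|\le CMh^{1-k}\prod_j\Psi(y_j)^C\;I\{|x_j|\le C,\ |x_j\theta-x_l\theta|\le Ch\ \text{ for all }j,l\}.$$

For $k\ge2$, integrating out one variable preserves the size, because $f_\theta$ is bounded. Let $E_j$ denote integration in $o_j$. Let $\Pi H=\prod_j(1-E_j)H$ be the completely degenerate part of $H$.

**Lemma B.1** *Let $H$ have order $k\le3$ and size $M$. Suppose that it vanishes unless $v_1$ lies in a set of Lebesgue measure $O(\ell)$. Then, for every $q\ge2$,*

$$\|U\Pi H\|_q\le C_q\,n^{3/q}\,M\big(n^{-1/2}\kappa^{k-1}\sqrt\ell+n^{-1}\big).\tag{B.1}$$

**Proof.** For a completely degenerate kernel $G$, decoupling (de la Peña and Giné (1999), Theorem 3.1.1) and the moment inequality of Giné, Latała and Zinn (2000, Section 2) give

$$\|UG\|_q\le C_q\sum_{J\subset\{1,\dots,k\}}n^{|J|/q-(k+|J|)/2}\,\big\|E[G^2\mid O_j,\,j\in J]^{1/2}\big\|_q .$$

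For $G=\Pi H$, Jensen's inequality lets us replace $G$ by $H$ on the right, up to a constant. The last norm is then $O(Mh^{(1-k)/2}\sqrt\ell)$ if $J$ is empty, and $O(Mh^{1-(k+|J|)/2})$ otherwise. Since $nh\ge1$, (B.1) follows. ■

**Uniformity.** We use (B.1), without the factor $n^{3/q}$, as a $\prec$-bound. To justify this, note that each kernel below is a finite sum of terms $\tau(x_1)H^0$ or $I_A(x_1)H^0$, possibly integrated in some variables. Each $H^0$ is Lipschitz in $(\theta,h)$ with constant $n^C\prod_j\Psi(y_j)^C$.

Cover the parameters by a grid whose mesh is a high negative power of $n$. Markov's inequality and a union bound give the result on the grid. Splittings of a kernel into interior and boundary parts are used only at grid points.

Moving $(\theta,h)$ to the grid, or moving $\tau$ inside an expectation, costs an arbitrarily small power of $n$. Moving $\tau$ changes $\tau(X_i)$ only on a set of probability $O(1/n)$ attached to the grid point. Each of these polynomially many sets contains $O_\prec(1)$ observations.

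By Bernstein's inequality, w.o.p. every interval of length $h$ contains $O(nh)$ of the $X_j\theta$ with $|X_j|\le C$. Also $\Psi(Y_j)\prec1$ for these $j$. Each affected observation therefore contributes $O_\prec(M/n)$, where $M$ is the size of $H^0$. In every application this is covered by the last term of (B.1).

For example, $G_0$ is completely degenerate, and it keeps size $1$ under $h\nabla$ and $h\partial_h$. Hence

$$|Q_n|+|h\partial_hQ_n|\prec n^{-1}h^{-3/2},\qquad |Q_n^*|+|h\partial_hQ_n^*|\prec n^{-1}h^{-1/2}.\tag{B.2}$$

**Lemma B.2** *If $\delta_n=o_P(1)$, then with probability tending to one the indicators (1.2) equal $\tau(X_i)$ for some $\tau\in\mathcal T$ with $\vartheta=\theta_n$ and $\rho\le C(\delta_n+n^{-1/4})$.*

**Proof.** We have $\widehat f^{\,i}_{\vartheta,h_n}(X_i\vartheta)=\widetilde f_\vartheta(X_i\vartheta)$, where

$$\widetilde f_\vartheta(t)=\frac1{n-1}\Big\{\sum_jK_{h_n}(t-X_j\vartheta)-K_{h_n}(0)\Big\}.$$

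With probability tending to one, all $|X_i\vartheta|$ are at most $n^2$. Bernstein's inequality on a grid shows that, uniformly in $\vartheta\in\Theta$ and $|t|\le n^2$,

$$|\widetilde f_\vartheta-f|\le C(\delta+h_n^2)+O_\prec\big((nh_n)^{-1/2}\big),\qquad |\widetilde f'_\vartheta-f'|\le C(\delta+h_n^2)+O_\prec\big((nh_n^3)^{-1/2}\big).$$

Outside small neighborhoods of the $t_j$, $|f-c|$ is bounded away from zero. Inside them, $|f'|$ is. Thus $\widetilde f_{\theta_n}$ crosses $c$ exactly once near each $t_j$, within the stated distance, and nowhere else in $[-n^2,n^2]$. ■

**Lemma B.3** *For any deterministic sequence $h\in\mathcal H_n$,*

$$\big(\sqrt n\,U\xi,\ \sqrt n\,U\zeta,\ nh^{3/2}Q_n(h),\ nh^{1/2}Q_n^*(h)\big)\xrightarrow{\mathcal D}(N_\xi,N_\zeta,N,N^*),$$

*and the covariances converge. Both $\Omega$ and $\Omega^*$ are positive definite.*

**Proof.** Add the two orderings of $(o_1,o_2)$ in $h\nabla G_0$ and in $h\partial_hG_0$, and substitute $t=(v_1-v_2)/h$. As $h\to0$, the second moments are asymptotically those of

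$$\frac{I_A}{hf}(Z_1-Z_2)\Lambda'(t)\qquad\text{and}\qquad-\frac{I_A}{hf}\{\Lambda(t)+t\Lambda'(t)\}.$$

Dominated convergence gives the limits $\Omega$ and $\Omega^*$. The cross-covariance vanishes because $\Lambda'(\Lambda+t\Lambda')$ is odd in $t$.

On $1<|t|<2$ we have $\Lambda=-\bar w\varepsilon_1\varepsilon_2L$, and neither $L'$ nor $L+tL'$ vanishes identically there. Since $W_0$ is positive definite, no nonzero linear combination of $Z$ is a function of $V$ on $A$. Positive definiteness follows.

For normality we follow the martingale method of Hall (1984). A linear combination of the four statistics is a sum of martingale differences

$$D_j=n^{-1/2}\,\Xi(O_j)+(n-1)^{-1}\sum_{i<j}H(O_i,O_j),$$

where $H$ is symmetric, degenerate and of size $\sqrt h$. Rosenthal's inequality gives $\sum_jED_j^4=O(n^{-1}+n^{-2}h^{-1})$.

The sum of the conditional variances is

$$E\Xi^2+\frac2{\sqrt n\,(n-1)}\sum_{i<j}H_1(O_i)+\frac1{(n-1)^2}\sum_j\sum_{i,i'<j}H_2(O_i,O_{i'}),$$

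with $H_1(o)=E[\Xi(O)H(o,O)]$ and $H_2(o,o')=E[H(o,O)H(o',O)]$. Here $H_1$ is centered and $H_2$ is degenerate. Moreover,

$$EH_1^2=O(h),\qquad EH_2(O_1,O_2)^2=O(h),\qquad EH_2(O_1,O_1)^2=O(1).$$

The sum thus has variance $O(h+1/n)$ and mean $E\Xi^2+EH^2/2+o(1)$. The martingale central limit theorem applies. ■

## C Appendix: the expansion of $\widehat S$

For $x\in A^+$, define

$$f_{\theta,h}=K_h*f_\theta,\qquad m=m(x;\theta,h)=\frac{\{K_h*(r_\theta f_\theta)\}(x\theta)}{f_{\theta,h}(x\theta)}.$$

We have $f_\theta(t)=\int p(t-z^Tu,z)\,\nu(dz)$, and $r_\theta f_\theta$ is the same integral with $rp$ in place of $p$. So $m$ extends to a $C^5$ function of $(v,\theta,h)$ for small $|h|$, with bounded derivatives, and it is even in $h$. Consequently,

$$m=r_\theta(x\theta)+h^2\beta_\theta(x\theta)+O(h^4),$$

and this expansion remains valid after applying one of $\nabla$, $\partial_v$ or $h\partial_h$.

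Put

$$S(\theta,h)=U[\tau\psi(y,m)],\qquad \bar S=ES,\qquad \chi(x)=E[\psi_1(Y,m)\mid X=x].$$

The oracle maximizes $S(\cdot,0)$. By Lemma B.1, for $0\le h\le n^{-\alpha}$,

$$S-\bar S\ \text{ and its derivatives in }(\theta,h)\text{ up to order four are }O_\prec(n^{-1/2}).\tag{C.1}$$

Define

$$\phi_{12}=\frac{K_h(x_1\theta-x_2\theta)}{f_{\theta,h}(x_1\theta)},\qquad s_{12}=\phi_{12}\{y_2-m(x_1)\},$$

so that $E_2\phi_{12}=1$ and $E_2s_{12}=0$. With $\tau$, $\psi_1$ and $\psi_2$ evaluated at $x_1$ and $(y_1,m(x_1))$, let

$$F_1=\tau\psi_1s_{12},\qquad F=\tau s_{12}\big(\tfrac12\psi_2s_{13}-\psi_1\phi_{13}\big),\qquad F_2=h\{F(o_1,o_2,o_2)+F_1\}.$$

Finally, set

$$\pi=E_1F_1=E_1[\tau\chi s_{12}],\qquad G=F_1+E_1F,\qquad e=EF_2.$$

Let $\mathcal D$ denote any product of at most two of the operators $h\partial_{\theta_l}$ and $h\partial_h$. The kernels $\mathcal DF_1$, $\mathcal DF$, $\mathcal DF_2$ and $\mathcal DG$ all have size $1$.

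**Proposition C.1** *W.o.p., for all $\lambda$,*

$$\widehat S=S+\frac e{(n-1)h}+U\pi+U\Pi G+R_1+R_2,\tag{C.2}$$

*where $R_1$ is a sum of completely degenerate $U$-statistics of orders two and three. The terms satisfy*

$$\begin{gathered}U\pi\prec\frac{|u|+h^2}{\sqrt n},\qquad \mathcal DU\pi\prec\frac{|u|+h}{\sqrt n},\qquad \mathcal DU\Pi G\prec\frac\kappa{\sqrt n},\\ \mathcal DR_1\prec\kappa^3+n^{-1},\qquad \mathcal DR_2\prec\kappa^3.\end{gathered}\tag{C.3}$$

*The function $e$ is bounded. For small $|u|$ it has bounded first and second derivatives in $(\theta,h)$, and*

$$e=-C_2+O(|u|+h+\rho).\tag{C.4}$$

**Proof.** Let $s_i$ and $1+\phi_i$ be the averages of $s_{ij}$ and $\phi_{ij}$ over $j\ne i$. Then, exactly,

$$\widehat r^{\,i}_{\theta,h}(X_i\theta)=m(X_i)+\frac{s_i}{1+\phi_i}.$$

Given $X_i\in A^+$, $\mathcal Ds_i$ and $\mathcal D\phi_i$ are centered averages of independent terms. These terms have variance $O(1/h)$ and $L^q$ norms $O(1/h)$. Rosenthal's inequality and a grid show that both averages are $O_\prec(\kappa)$, uniformly in $i$.

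Taylor's formula in $(s_i,\phi_i)$ gives

$$\psi(Y_i,\widehat r^{\,i})=\psi+\psi_1s_i-\psi_1s_i\phi_i+\tfrac12\psi_2s_i^2+\text{remainder}.$$

In integral form, the remainder is a cubic form in $(s_i,\phi_i)$ whose coefficients involve $\psi_1,\psi_2,\psi_3$. By Assumption A.3, its image under $\mathcal D$ is $O_\prec(\kappa^3)$.

Summing over $i$, the linear term is $UF_1=U\pi+U\Pi F_1$. The quadratic terms give

$$\frac{n-2}{n-1}\,U(F+F_1)+\frac{UF_2}{(n-1)h}.$$

The kernel $F+F_1$ is centered in both $o_2$ and $o_3$, so it equals $\Pi F+\Pi E_1F$. This yields (C.2) with

$$R_1=\frac{n-2}{n-1}U\Pi F-\frac1{n-1}U\Pi E_1F,$$

and with $R_2$ equal to the averaged Taylor remainder plus $(UF_2-e)/\{(n-1)h\}$.

By (2.1), $\chi=O(|u|+h^2)$ and $\mathcal D\chi=O(|u|+h)$. Lemma B.1, together with $n^{-1/2}\le\kappa$, now gives (C.3).

Finally, put $v'=x_1\theta-ht-z^Tu$ and $\sigma^2(v,z)=\operatorname{Var}(Y\mid V=v,Z=z)$. A change of variables gives

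$$hE_2s_{12}^2=f_{\theta,h}(x_1\theta)^{-2}\iint K(t)^2\big[\sigma^2(v',z)+\{r(v')-m(x_1)\}^2\big]\,p(v',z)\,dt\,\nu(dz).$$

The same formula, with $r(v')-m(x_1)$ in the bracket, gives $hE_2s_{12}\phi_{12}$. Both expressions have two bounded derivatives in $(\theta,h)$. At $(\theta_0,0)$ they equal $K_2\operatorname{Var}(Y\mid V=v_1)/f(v_1)$ and $0$. Since $EF_1=0$, the claims on $e$ follow. ■

**Lemma C.2** *W.o.p., for $\theta$ in a fixed small ball around $\theta_0$ and all $(h,\tau)$,*

$$\widehat S(\theta,h)-S(\theta_0,0)=-\big\{\tfrac12u^TW_0u+C_1h^4+C_2\kappa^2\big\}\big\{1+O(|u|+\rho+n^{-\alpha/3})\big\}.\tag{C.5}$$

*Moreover, w.o.p. $|\widehat\theta_h-\theta_0|\le C(h^2+\kappa)$, and $\widetilde\theta-\theta_0\prec n^{-1/2}$.*

**Proof.** Put $a=|u|+h^2$. We have $m-r(v)=g^Tu+h^2\beta+O(a^2)$. By (2.1),

$$\begin{aligned}\bar S(\theta,h)-\bar S(\theta_0,0)&=-\tfrac12E[\tau w(g^Tu+h^2\beta)^2]+O(a^3)\\&=-\tfrac12u^TW_0u-C_1h^4+O\{(\rho+a)a^2\}.\end{aligned}$$

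The term in $e$ is handled by (C.4). By (C.1), evenness in $h$, and (C.3), the random terms are

$$O_\prec\big\{n^{-1/2}(a+\kappa)+\kappa^3\big\}=O_\prec\big\{(\sqrt h+\kappa)(a+\kappa)^2\big\}.$$

Since $\sqrt h+\kappa\le2n^{-\alpha/2}$, (C.5) follows.

On all of $\Theta$, both $\widehat S(\theta,h)$ and $S(\theta,0)$ equal

$$E[I_A\psi(Y,r_\theta(X\theta))]+O(\rho)+O_\prec(n^{-\alpha}).$$

For small $\rho_0$, Assumption A.4 therefore places their maximizers in the small ball. Comparing (C.5) at $\widehat\theta_h$ and at $\theta_0$ gives the first rate. The second follows from

$$S(\theta,0)-S(\theta_0,0)\le-|u|^2/C+O_\prec(|u|n^{-1/2}).\qquad■$$

**Lemma C.3** *At $\theta=\theta_0$, for $h\in\mathcal J_n$:*

*a)* $\nabla\bar S=h^2\Gamma(\vartheta-\theta_0)+h^4b+O\{(\rho+h^2)(h^2\delta+h^4)\}$.

*b)* $\nabla U\pi\prec n^{-1/2}h^{3/2}+\delta/\sqrt{n(h+\delta)}+n^{-1}$, *and*

$$h\partial_hU\pi=-2h^2U[I_A\bar w\beta\varepsilon]+O_\prec\big(h^2\sqrt{(h+\rho)/n}\big).$$

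*c) Both $h\nabla U\Pi G-hQ_n$ and $h\partial_hU\Pi G-Q_n^*$ are $O_\prec(n^{-1}h^{-1/2}\sqrt{h+\rho})$.*

**Proof.** At $\theta_0$, the difference $m-r=h^2\beta+O(h^4)$ depends on $x$ only through $v$. We have

$$\chi=-w(m-r)+\tfrac12w_3(m-r)^2+O(h^6),\qquad \nabla m=g+h^2\dot\beta+O(h^4).$$

a) Since $\nabla\bar S=E[\tau\chi\nabla m]$,

$$\nabla\bar S=-E[\tau w(m-r)g]+h^4b+O\{(\rho+h^2)h^4\}.$$

Let $\Phi=w(m-r)gp$. Then $\Phi$ and $\partial_v\Phi$ are $O(h^2)$, and (2.1) gives $\int\Phi(v,z)\,\nu(dz)=0$. For fixed $z$, $\tau$ is the indicator of $v\in T'-z^T(\vartheta-\theta_0)$. Expanding in this shift,

$$E[\tau w(m-r)g]=-\Big[\int\Phi\,z^T\,\nu(dz)\Big]_{\partial T'}(\vartheta-\theta_0)+O(h^2\delta^2).$$

By (2.1) again, the inner integral is $h^2\beta\Sigma+O(h^4)$. Replacing $\partial T'$ by $\partial T$ proves a).

b) Write $\nabla\pi=E_1[\tau\nabla\chi\,s_{12}]+E_1[\tau\chi\nabla s_{12}]$. Let $\mathcal B$ be the $C(h+\delta)$-neighborhood of $\partial T'$.

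In the first term, $\nabla\chi=-wg+O(h^2)$. Since $s_{12}$ depends on $x_1$ only through $v_1$, (2.1) gives

$$E_1[\tau wg\,s_{12}]=E_1\big[(\tau-I\{v_1\in T'\})\,wg\,s_{12}\big].$$

This has size $\min(1,\delta/h)$ and vanishes for $v_2\notin\mathcal B$.

Up to a kernel of size $h^2$, the second term is

$$-h\iint K'(t)\,\tau\,\Big[\frac{w\beta p\,(z-z_2)(y_2-m)}{f_{\theta_0,h}}\Big](v_2+ht,z)\,dt\,\nu(dz),$$

which has size $h$. For $v_2\notin\mathcal B$, $\tau$ is constant on the range of integration. The bracket is Lipschitz in $v$ and $\int K'=0$, so the size is $h^2$ there. Lemma B.1 gives

$$\nabla U\pi\prec n^{-1/2}\big\{h^2+h\sqrt{h+\delta}+\delta/\sqrt{h+\delta}\big\}+n^{-1}.$$

Since $h\sqrt{h+\delta}\le h^{3/2}+\delta/\sqrt{h+\delta}$, this is the first claim.

For the second claim, use $h\partial_h\chi=-2h^2w\beta+O(h^4)$, $\int K=1$ and $\int(tK)'=0$ in the same way. The kernel $h\partial_h\pi+2h^2I_A\bar w\beta\varepsilon$ is centered. It has size $h^2$ within $C(h+\rho)$ of $\partial T$ and size $h^3$ elsewhere. Apply Lemma B.1.

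c) Let $\mathcal D$ be $h\partial_{\theta_l}$ or $h\partial_h$. We compute modulo kernels of size $h$, and modulo kernels of size $1$ supported within $C(h+\rho)$ of $\partial T$.

We may then discard the term in $E_1F$ that contains $\chi$, and all derivatives that do not fall on a factor $K_h$. We may also replace $\tau$ by $I_A$, $\psi_1$ by $\eta$, $E[\psi_2\mid X]$ by $-w$, $f_{\theta_0,h}$ by $f$, and $y_j-m(x_1)$ by $\varepsilon_j$. This turns $\mathcal DF_1$ into the first part of $\mathcal DG_0$. It turns $\mathcal DE_1F$ into

$$-\tfrac12I_A(x_2)\,\varepsilon_2\varepsilon_3\iint\frac{wp}{f^2}(v,z)\,\mathcal D\{K_h(x\theta-x_2\theta)K_h(x\theta-x_3\theta)\}\,dv\,\nu(dz).$$

Freezing $wp/f^2$ at $v=v_2$ costs a kernel of size $h$. For each $z$, the remaining integral in $v$ equals $\mathcal DL_h(x_2\theta-x_3\theta)$. The integral in $z$ then gives $\bar w(v_2)/f(v_2)$. We obtain the second part of $\mathcal DG_0$, and Lemma B.1 concludes the proof. ■

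On $\mathcal J_n$ we shall use $n^{-1/2}\le h^{5/4}\le\sqrt n\,\omega$. These inequalities imply

$$h^2+n^{-1/2}h^{-1}+n^{-1}h^{-5/2}\le3h^{1/4}\sqrt n\,\omega.\tag{C.6}$$

For $h\in\mathcal J_n$ and $|u|\le C(h^2+\kappa)$, Proposition C.1 gives

$$\nabla^2(\widehat S-S-U\pi)\prec n^{-1}h^{-5/2},\qquad \nabla^2U\pi\prec n^{-1/2}h^{-1}+n^{-1}h^{-5/2}.\tag{C.7}$$

**Proposition C.4** *Uniformly in $h\in\mathcal J_n$ and $\tau\in\mathcal T$,*

$$\widetilde\theta-\theta_0=W_0^{-1}U\xi+O_\prec\big(\sqrt{\rho/n}+n^{-1}\big).\tag{C.8}$$

*There is a matrix $\widehat W=W_0+O(\rho)+O_\prec(n^{-\alpha})$ such that*

$$\begin{aligned}\widehat W(\widehat\theta_h-\widetilde\theta)={}&h^2\Gamma(\vartheta-\theta_0)+h^4b+Q_n(h)+O\{(\rho+h^2)h^2\delta\}\\&+O_\prec\big\{(h^{1/4}+\sqrt\rho)\,\omega+\delta/\sqrt{n(h+\delta)}\big\}.\end{aligned}\tag{C.9}$$

*For the trimming (1.2) with $\delta_n=O_P(n^{-2/5})$, and for the ideal trimming, uniformly in $h\in\mathcal J_n$,*

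$$\widehat\theta_h-\widetilde\theta=W_0^{-1}\{h^4b+Q_n(h)\}+o_P(\omega).\tag{C.10}$$

**Proof.** By (C.1),

$$\nabla^2S=-W_0+O(\rho+|u|+h^2)+O_\prec(n^{-1/2}).$$

By Lemma B.1, $\nabla S(\theta_0,0)=U[\tau\eta g]=U\xi+O_\prec(\sqrt{\rho/n}+n^{-1})$. The first-order condition for $\widetilde\theta$ gives (C.8).

Let $D(\theta)=\widehat S(\theta,h)-S(\theta,0)$. Let $\widehat W$ be the average of $-\nabla^2\widehat S$ over the segment from $\widetilde\theta$ to $\widehat\theta_h$. Lemma C.2 and (C.7) give the stated approximation of $\widehat W$. The two first-order conditions give

$$\widehat W(\widehat\theta_h-\widetilde\theta)=\nabla D(\widetilde\theta).\tag{C.11}$$

Since $S$ is even in $h$, $\nabla^2\{S(\theta,h)-S(\theta,0)\}\prec h^2$. Then (C.6) and (C.7) give $\nabla^2D\prec h^{1/4}\sqrt n\,\omega$, whence

$$\nabla D(\widetilde\theta)-\nabla D(\theta_0)\prec h^{1/4}\omega.$$

To evaluate $\nabla D(\theta_0)$, differentiate (C.2) and use Lemma C.3 and $\nabla\bar S(\theta_0,0)=0$. The terms not covered by that lemma come from $S-\bar S$, from $e$, and from $R_1+R_2$. They are of order $h^2n^{-1/2}$, $\kappa^2$ and $h^{-1}(\kappa^3+n^{-1})$, respectively. Each is $O_\prec(h^{1/4}\omega)$, which proves (C.9).

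Taking weighted geometric means of the two terms of $\omega$ gives

$$\omega\ge n^{-2/5}h^{9/5},\qquad \omega\ge n^{-9/10}h^{-19/20}.$$

If $\delta_n=O_P(n^{-2/5})$, then $h^2\delta_n=O_P(h^{1/5}\omega)$ and $\delta_n/\sqrt{nh}=O_P(h^{9/20}\omega)$. Lemma B.2 gives $\rho=O_P(n^{-1/4})$. With (B.2), this proves (C.10). ■

**Lemma C.5** *For $h\asymp n^{-1/5}$, $|u|\le n^{-9/20}$ and $\rho\le n^{-1/10}$,*

$$h\partial_h\widehat S=-4C_1h^4+\frac{C_2}{nh}+2h^2U\zeta+Q_n^*(h)+O(h^4\rho)+O_\prec(n^{-19/20}).$$

**Proof.** Since $|u|=O(h^2)$, (2.1) gives

$$h\partial_h\bar S=-2h^2E[\tau w\beta(g^Tu+h^2\beta)]+O(h^6)=-4C_1h^4+O\{h^4(\rho+h^2)\}.$$

By Proposition C.1, the term in $e$ contributes $C_2\kappa^2\{1+O(\rho+h)\}$. The remainders $R_1$ and $R_2$ contribute $O_\prec(n^{-1})$.

By (C.1) and (C.3), the $\theta$-gradient of $h\partial_h(S-\bar S+U\pi+U\Pi G)$ is $O_\prec(n^{-1/2})$. These terms can thus be evaluated at $\theta_0$, with error $O_\prec(n^{-19/20})$. At $\theta_0$, Lemma B.1 gives

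$$h\partial_h(S-\bar S)=2h^2U[I_A\eta\beta]+O_\prec\big(h^2\sqrt{(h+\rho)/n}\big).$$

Add parts b) and c) of Lemma C.3. ■

## D Appendix: the expansion of $\mathcal R_n(h)$

Here $\tau=I_A$, so $\rho=\delta=0$. Put

$$\xi_h=I_A\psi_1(Y,m)\nabla m\big|_{\theta_0}.$$

The function $\bar S$ is $C^5$ and even in $h$. Hence there is a matrix $W_1$ with $-\nabla^2\bar S(\theta_0,h)=W_0+h^2W_1+O(h^3)$.

**Lemma D.1** *There is a matrix $M_1$ such that, at $\theta_0$,*

$$E[(\xi_h-\xi+\nabla\pi)\,\xi^T]=h^2M_1+O(h^3).$$

**Proof.** Taylor's formula gives

$$\xi_h-\xi=h^2I_A\{\psi_2(Y,r(V))\beta g+\eta\dot\beta\}+O(h^4\Psi(Y)I_A).$$

For the term in $\pi$, let $\gamma(x)=E[\varepsilon\eta\mid X=x]\,g(x)$ and

$$\varsigma(x_1)=E_2[s_{12}\,\xi(O_2)]=E_2[\phi_{12}\,I_A(X_2)\gamma(X_2)].$$

Then

$$E[\nabla\pi\,\xi^T]=E[I_A\nabla\chi\,\varsigma^T]+E[I_A\chi\,\nabla\varsigma^T].$$

At $\theta_0$, $\varsigma$ is a bounded function of $v$. It equals $E[\gamma\mid V=v]+O(h)$ at the points of $T$ farther than $h$ from $\partial T$. Also

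$$\nabla\chi=-wg+h^2(w_3\beta g-w\dot\beta)+O(h^4),$$

and the term $-wg$ drops out by (2.1). The first expectation is therefore a constant times $h^2$, plus $O(h^3)$.

In the second expectation, $\chi=-h^2w\beta+O(h^4)$ and $\nabla\varsigma=O(1/h)$. Differentiating the denominator of $\phi_{12}$ gives a multiple of $\varsigma$, which again contributes a constant times $h^2$, plus $O(h^3)$. Differentiating the numerator contributes, up to $O(h^3)$,

$$-h^2\int_T\int_TK_h'(v_1-v_2)\,\Phi(v_1,v_2)\,dv_1\,dv_2,$$

where

$$\Phi(v_1,v_2)=\iint\frac{w\beta p}f(v_1,z_1)\,(z_1-z_2)\,(\gamma^Tp)(v_2,z_2)\,\nu(dz_1)\,\nu(dz_2).$$

This function has two bounded derivatives. Integration by parts in $v_1$ shows that the double integral over $T\times T$ equals

$$\tfrac12[\Phi(v,v)]_{\partial T}-\int_T\partial_1\Phi(v,v)\,dv+O(h).\tag{D.1}$$

The lemma follows. ■

We define

$$A_1=2\operatorname{tr}\big\{W_0^{-2}\big(M_1-W_1W_0^{-1}M_0\big)\big\}.\tag{D.2}$$

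**Proof of (4.3).** Let $\Delta=\widehat\theta_h-\widetilde\theta$ and $\widetilde u=\widetilde\theta-\theta_0$, so that

$$\mathcal R_n=nE|\Delta|^2+2nE[\widetilde u^T\Delta].$$

The set $\Theta$ is bounded, and the explicit $U$-statistics below have polynomially bounded moments. The exceptional events in the $\prec$-bounds can therefore be ignored in expectations.

By (C.9), $\Delta=W_0^{-1}(h^4b+Q_n)+O_\prec(n^{-\alpha/4}\omega)$. Since $EQ_n=0$, Lemma B.3 gives

$$nE|\Delta|^2=\frac{A_2}{nh^3}+A_3nh^8+o(n\omega^2).$$

It remains to show that the cross term is $A_1h^2+o(n\omega^2)$. Any part of $\Delta$ that is $O_\prec(\epsilon_n)$, with $\epsilon_n=h^{1/4}\sqrt n\,\omega^2$, contributes $o(n\omega^2)$. By (C.8), replacing $\widetilde u$ by $W_0^{-1}U\xi$ costs $O(n^\epsilon\omega)=o(n\omega^2)$.

We now know that $\widehat\theta_h-\theta_0\prec n^{-1/2}+\omega$. With (C.6) and (C.7), this gives $\widehat W-W_0\prec h^{1/4}\sqrt n\,\omega$. By (C.11),

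$$\Delta=W_0^{-1}\nabla D(\widetilde\theta)+O_\prec(\epsilon_n).$$

Consider the ball $|u|\le n^{-1/2}h^{-1/4}$, which contains $\widetilde u$ w.o.p. Its radius is at most $h$. Since $K''$ is Lipschitz, $\nabla^2\pi(\theta)-\nabla^2\pi(\theta_0)$ has size $|u|h^{-2}$ on this ball. By Lemma B.1, (C.1) and (C.7),

$$\nabla^2D(\theta)=U\nabla^2\pi(\theta_0)-h^2W_1+O_\prec\big(h^3+n^{-1}h^{-5/2}\big).$$

The last error is $O_\prec(\sqrt h\,n\omega^2)$, because $n\omega^2\ge\max\{h^{5/2},(nh^3)^{-1}\}$. Consequently,

$$\nabla D(\widetilde\theta)=\nabla D(\theta_0)+\{U\nabla^2\pi(\theta_0)-h^2W_1\}W_0^{-1}U\xi+O_\prec(\epsilon_n).$$

By (C.2), $\nabla D(\theta_0)$ is the sum of four parts:

- the sample mean $U(\xi_h-\xi+\nabla\pi)$;
- a constant;
- completely degenerate $U$-statistics of orders two and three;
- the remainder $\nabla R_2\prec\kappa^3/h\le\epsilon_n$.

The second and third parts are exactly orthogonal to $U\xi$. The kernel $\nabla^2\pi(\theta_0)$ is centered and has size $1/h$, so

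$$nE\big[(U\xi)^TW_0^{-2}(U\nabla^2\pi)W_0^{-1}U\xi\big]=n^{-1}E\big[\xi^TW_0^{-2}\,\nabla^2\pi\,W_0^{-1}\xi\big]=O\{(nh)^{-1}\}=o(n\omega^2).$$

Lemma D.1 now shows that the cross term is $A_1h^2+O(h^3)+o(n\omega^2)$. Since $h^3=o(n\omega^2)$, and since $n\omega^2$ has the order of $A_2/(nh^3)+A_3nh^8$, (4.3) follows. ■

**Proof of the formulas in Section 5.** For least squares with unit variance, $w=1$, $w_3=0$, $\gamma=g$ and $M_0=W_0$. Also $\varsigma=0$ at $\theta_0$, and $\Phi(v_1,v_2)=-\beta(v_1)\Sigma(v_2)$.

The function $\dot\beta$ is $\beta'(v)z$ plus a function of $v$, so $E[I_A\dot\beta g^T]=\int_T\beta'\Sigma$. By (D.1),

$$M_1=\int_T\beta'\Sigma+\Big(\tfrac12\Gamma-\int_T\beta'\Sigma\Big)=\tfrac12\Gamma.$$

Next, $-\nabla^2\bar S=E[I_A\{\nabla m\nabla m^T+(m-r)\nabla^2m\}]$. Hence

$$W_1=2\int_T\beta'\Sigma+E\big[I_A\beta\,\nabla^2r_\theta(X\theta)|_{\theta_0}\big].$$

For a smooth test function $\varphi$ supported inside $T^+$, we have $E[\{r_\theta(X\theta)-r(V)\}\varphi(X\theta)]=0$. Differentiating twice at $\theta_0$ gives

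$$f(v)\,E\big[\nabla^2r_\theta(X\theta)|_{\theta_0}\mid V=v\big]=2\Sigma'(v).$$

Thus $W_1=2\int_T(\beta\Sigma)'=2\Gamma$, and (D.2) becomes (5.1).

Finally, at $\theta_0$,

$$\nabla m(x)=f_{\theta_0,h}(v)^{-1}\,E\big[K_h'(v-V)(z-Z)\{r(V)-m(x)\}\big].$$

Suppose that $\mu'$ is constant near $T$. Average over $z$ given $v$, and use $tK_h'(t)=-K_h(t)-h\partial_hK_h(t)$. This gives $E[\nabla m\mid V]=-\mu'\,h\partial_hm$ on $T$. Therefore $E[\dot\beta\mid V]=-2\mu'\beta$, and $b=-E[I_A\beta\dot\beta]=4\mu'C_1$. ■
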